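# A STRATIFIED RESAMPLER WITH RANDOM INTERPOLATION: SHARP STATISTICAL ERROR FOR LIPSCHITZ DYNAMIC PROGRAMMING WITH INDEPENDENT INNOVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz dynamic programming equations with $N$ dates when only $M$ root paths of the underlying chain are observed. Gobet, Liu and Zubelli introduced a stratified resampler for this problem and bounded its quadratic error in $L^2(\nu)$, for a norm-stable measure $\nu$. We keep their scheme for piecewise constant bases, and for other bases we replace least squares by averaged random interpolation. For one-step equations driven by independent innovations, each step involving only the current one, the statistical error is at most a weighted sum of conditional variances divided by $M-1$, for all strata and bases. The constant $1/(M-1)$ is exact for the untruncated scheme, and no estimator beats $1/M$ in the worst case. If the stability constants are $1+O(1/N)$, this gives a statistical error $O(1/M)$, uniformly in $N$, for optimal stopping with bounded rewards. The same rate holds for discrete reflected BSDEs with gradient-dependent Lipschitz driver, obstacle bounded above and bounded normalized increments; sub-Gaussian increments cost at most a factor $\log M$. Path-dependent equations and general flows are also treated.

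**Key words.** dynamic programming, resampling, determinantal interpolation, reflected BSDEs, minimax risk

**AMS subject classifications.** 62G08, 62G09, 65C30, 93E20

## 1. Introduction

Optimal stopping problems and semi-linear PDEs lead, in discrete time, to backward recursions

$$Y_N=g_N(X_N),\qquad Y_i=\mathbb E[g_i(Y_{i+1},\dots,Y_N,X_i,\dots,X_N)\mid X_i]=y_i(X_i),$$

where $X$ is a Markov chain. Suppose that the law of $X$ is unknown and that $M$ paths have been recorded. We ask how accurately the $y_i$ can be computed, and whether more dates or richer bases require more paths.

The non-intrusive stratified resampler of Gobet, Liu and Zubelli [6] extracts the noise from the recorded paths, replays it from each stratum of a partition of $\mathbb R^d$, and regresses on a local space $\mathcal L_k$. For one-step equations, their main estimate [6, Theorem 3.4] of the mean quadratic error $\mathcal E_i$ has the form

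$$\mathcal E_i\le4(1+\varepsilon)L_i^2C_i\,\mathcal E_{i+1}+2T_i+c\Big(1+\frac1\varepsilon\Big)\frac{\dim\mathcal L_k}{M}+c'(1+\varepsilon)\frac{\log M}{M}.\tag{1.1}$$

Here $L_i$ is a Lipschitz constant, $C_i$ a norm-stability constant and $T_i$ the best approximation error. The constants $c,c'$ involve sup norms, and $c'$ also involves covering numbers. Iterating (1.1) gives a bound exponential in $N$, even if $L_i=C_i=1$. It is noted in [6] that the factor 4 can be brought close to 1. Avoiding the growth still requires $\varepsilon=O(1/N)$, so the resulting statistical bound is at best of order $N^2\dim\mathcal L_k/M$.

For BSDEs whose driver depends on the gradient, the multi-step scheme of [8] has a stratified version [7], which uses fresh simulations from a known model. Its statistical bound is of order $N\dim\mathcal L_k\log M/M$ [7, Theorem 3.5].

Our results are as follows. Below, $\sigma_i^2$ is the mean conditional variance of the response at date $i$.

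- For one-step equations with independent innovations, where $g_i$ involves only the current innovation, Theorem 3.1 gives
$$\mathcal E_i\le L_i^2C_i\,\mathcal E_{i+1}+\frac{M}{M-1}T_i+\frac{\sigma_i^2}{M-1},\qquad M\ge2.\tag{1.2}$$
No boundedness or covering assumption is needed, and $M$ may be smaller than $\dim\mathcal L_k$. For bounded optimal stopping with $C_i=1+O(1/N)$, the statistical bound drops from $N^2\dim\mathcal L_k/M$ to $O(1/M)$.
- The constant $1/(M-1)$ is exact for the untruncated scheme, and minimax up to the factor $M/(M-1)$ (Theorem 3.2).
- With independent innovations, Theorem 4.1 covers path-dependent and multi-step equations. It improves every term of [6, Theorems 3.4 and 4.1].
- For reflected BSDEs with gradient-dependent driver, Theorem 4.2 removes the factors $N$ and $\dim\mathcal L_k$ from the statistical error. This needs Assumption 4.2 and one of the conditions on the increments in Corollary 4.1.

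Two restrictions should be stated at once. First, our scheme coincides with that of [6] for piecewise constant bases only. For other bases the regression step is modified, and Section 5.2 shows why. Second, independence of the innovations holds in all four model classes of [6], but is not assumed there. Section 5.1 shows that without it (1.1) itself can fail. For arbitrary flows and path-dependent $g_i$, we prove (1.2) with $\lfloor M/N\rfloor$ in place of $M$, by splitting the sample. In that generality a loss of order $N$ is unavoidable.

The closest antecedent of (1.2) that we know is [12, Theorem 3]. It gives a weighted sum of variances for nested Monte Carlo with $M^N$ independent draws, up to a remainder that is asymptotically negligible at fixed depth. The accumulation of squared projection errors by Pythagoras' theorem goes back to [13]. The random interpolation is due to Ermakov and Zolotukhin [5], and averages of such estimators are studied in [4, 11]. Unbiased projections based on a known Gram matrix were used for dynamic programming in [2, 3]. They do not reproduce the basis functions exactly, which our proof requires. Centering the response to estimate a gradient is proposed in [1]. We do not treat controlled dynamics; see [10] for the interplay of time step and sample size there.

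Section 2 presents the scheme. Sections 3 and 4 contain the error analysis, and Section 5 gives two counterexamples. Auxiliary proofs are in the Appendix.

## 2. Setting and the algorithm

### 2.1. Dynamic programming equation

Let $U$ be a random source of unknown law. The chain started from $x\in\mathbb R^d$ at date $i$ is $X_j^{i,x}=\theta_{i,j}(x,U)$, with known measurable maps $\theta_{i,j}$. Given $y_N$ and known measurable functions $g_i$, set

$$S_i(x,u)=g_i\big(y_{i+1}(\theta_{i,i+1}(x,u)),\dots,y_N(\theta_{i,N}(x,u)),x,u\big),\qquad y_i(x)=\mathbb E\,S_i(x,U).\tag{2.1}$$

The path is a function of $(x,U)$, so (2.1) contains the equations of [6].

### 2.2. Root sample and model structure

The first assumption is in force throughout.

**Assumption 2.1 (Data).** *We are given independent copies $U^1,\dots,U^M$ of $U$.*

In [6] these copies are extracted from the root paths. The next assumption is used only where stated.

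**Assumption 2.2 (Independent innovations).** *The source $U=(U_0,\dots,U_{N-1})$ has independent components. The map $\theta_{i,j}$ depends on $u$ only through $u_i,\dots,u_{j-1}$, and $g_i$ depends on $u$ only through $u_i,\dots,u_{N-1}$.*

We call $g_i$ *local* if it depends on $u$ only through $u_i$, for instance through $(X_i,X_{i+1})$.

Assumption 2.2 holds in [6, Examples 2.1–2.4]. The innovation $U_i$ is the increment for Brownian and Lévy models, and the logarithmic increment for geometric Brownian motion. For an Ornstein–Uhlenbeck process with known mean-reversion matrix $A$, it is $X_{i+1}-e^{-A(t_{i+1}-t_i)}X_i$.

### 2.3. Stratification and random interpolation

Fix a probability measure $\nu$ and a partition $(\mathcal H_k)_{k\le K}$ of $\mathbb R^d$ into sets of positive measure. Let $\nu_k=\nu(\cdot\mid\mathcal H_k)$, and let $\mathcal L_k\subset L^2(\nu_k)$ have finite dimension $D_k\ge1$. Let $\mathcal L$ be the space of functions whose restriction to each $\mathcal H_k$ lies in $\mathcal L_k$, and let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto $\mathcal L$. We write

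$$|f|_\nu^2=\int|f|^2\,d\nu,\qquad T(f)=|f-\Pi f|_\nu^2,\qquad\operatorname{Var}F=\mathbb E|F-\mathbb EF|_\nu^2$$

for functions $f$ and random functions $F$. On vector-valued functions $\Pi$ acts componentwise.

Let $\varphi_1,\dots,\varphi_{D_k}$ be an orthonormal basis of $\mathcal L_k$. Draw $D_k$ nodes in $\mathcal H_k$ with joint law

$$\frac1{D_k!}\det[\varphi_a(x_b)]^2\,\nu_k(dx_1)\cdots\nu_k(dx_{D_k}).\tag{2.2}$$

Almost surely, a unique $I_kf\in\mathcal L_k$ agrees with $f$ at these nodes.

**Definition 2.1.** *The random linear operator $\mathcal A$ is defined on each $\mathcal H_k$ as the average of $D_k$ independent copies of $I_k$.*

**Proposition 2.1.** *For $\varphi\in\mathcal L$ and $f\in L^2(\nu)$,*

$$\mathcal A\varphi=\varphi,\qquad\mathbb E\,\mathcal Af=\Pi f,\qquad\mathbb E|\mathcal Af|_\nu^2\le|f|_\nu^2.\tag{2.3}$$

This follows from [5]; a proof is given in Appendix A.1.

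### 2.4. The resampling scheme

Let $(\mathcal A_i^m)$ be independent copies of $\mathcal A$, independent of the data. Choose sets $J_i\subset\{1,\dots,M\}$ of common size $n$. Unless stated otherwise, $J_i=\{1,\dots,M\}$ and $n=M$.

**Algorithm 1.** Set $\hat y_N=y_N$. For $i=N-1,\dots,0$:

1. Define $\hat S_i$ by (2.1), with each $y_j$ replaced by $\hat y_j$.
2. Compute $\psi_i=\frac1n\sum_{m\in J_i}\mathcal A_i^m[\hat S_i(\cdot,U^m)]$.
3. Set $\hat y_i=\psi_i$. If a bound $B_i\ge\sup|y_i|$ is known, one may instead truncate $\psi_i$ to $[-B_i,B_i]$.

For piecewise constants, $\mathcal A$ evaluates a function at one $\nu_k$-distributed point in each stratum. With truncation, Algorithm 1 is then exactly [6, Algorithm 1]. In general each root path is replayed from $D_k^2$ points of $\mathcal H_k$ rather than one. This costs computation but no data.

The assumptions below imply, by backward induction, that $y_i$ and $S_i$ are square integrable. We set

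$$\mathcal E_i=\mathbb E|\hat y_i-y_i|_\nu^2,\qquad T_i=T(y_i),\qquad\sigma_i^2=\mathbb E|S_i(\cdot,U)-y_i|_\nu^2.$$

## 3. Convergence analysis for one-step equations

In this section $g_i=g_i(y,x,u)$ involves only the value $y$ at date $i+1$.

### 3.1. Standing assumptions

**Assumption 3.1.** *We have $y_N\in L^2(\nu)$ and $\mathbb E|g_i(0,\cdot,U)|_\nu^2<\infty$, and $g_i$ is $L_i$-Lipschitz in $y$. Moreover, for all $\varphi\in L^2(\nu)$,*

$$\int\mathbb E\,\varphi^2(X_{i+1}^{i,x})\,\nu(dx)\le C_i|\varphi|_\nu^2.\tag{3.1}$$

Condition (3.1) is the norm-stability of [6]. On a time grid of step $h$ one can take $C_i=1+O(h)$, with a measure $\nu$ that does not depend on the unknown coefficients.

**Proposition 3.1.** *Let $\nu$ have density proportional to $(1+|x|^2)^{-r}$, with $r>d/2$. Suppose that $X_{i+1}^{i,x}=\Theta x+U_i$ for a matrix $\Theta$, with*

$$\|\Theta-\mathrm{Id}\|\le\Lambda h\le\tfrac12,\qquad|\mathbb EU_i|+\mathbb E|U_i|^2+\mathbb E|U_i|^{2r+2}\le\Lambda h.$$

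*Then (3.1) holds with $C_i=1+c(d,r,\Lambda)h$.*

The proof is in Appendix A.2. The proposition covers Brownian and Ornstein–Uhlenbeck models with bounded coefficients, geometric Brownian motion in logarithmic coordinates, and Lévy processes with a moment of order $2r+2$.

### 3.2. Main result: error estimate and optimality

**Theorem 3.1.** *Let Assumption 3.1 hold and let $n\ge2$. Suppose that either*

*(a) Assumption 2.2 holds, the $g_i$ are local, and all paths are used at every date, so that $n=M$; or*

*(b) the flow and the dependence of $g_i$ on $u$ are arbitrary, and the sets $J_i$ are disjoint, with $n=\lfloor M/N\rfloor$.*

*Then, for all strata and all spaces $\mathcal L_k$,*

$$\mathcal E_i\le L_i^2C_i\,\mathcal E_{i+1}+\frac n{n-1}T_i+\frac{\sigma_i^2}{n-1}.\tag{3.2}$$

*In particular, with $w_i=\prod_{j<i}L_j^2C_j$,*

$$\mathcal E_0\le\frac n{n-1}\sum_{i<N}w_iT_i+\frac1{n-1}\sum_{i<N}w_i\sigma_i^2.\tag{3.3}$$

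In the bounded setting of [6], $\sigma_i\le\sup|g_i(0,\cdot,\cdot)|+L_i\sup|y_{i+1}|$. In case (a), each term of (3.2) is therefore at most its counterpart in [6, Theorem 3.4], and the two logarithmic terms of that theorem are absent.

The variances in (3.3) often telescope. Consider optimal stopping with measurable rewards $0\le f_i\le B$. The continuation values solve (2.1) with $y_N=f_N$ and $g_i(y,x,u)=\max\{y,f_{i+1}(\theta_{i,i+1}(x,u))\}$.

**Corollary 3.1.** *For this problem, let Assumption 2.2 hold, let $M\ge2$, and let (3.1) hold with $C_i\le1+\Lambda/N$. Then*

$$\mathcal E_0\le e^{\Lambda}\Big(\frac M{M-1}\sum_{i<N}T_i+\frac{B^2}{M-1}\Big).$$

*Proof.* Here $L_i=1$ and $0\le B-S_i(x,U)\le B-y_{i+1}(X_{i+1}^{i,x})$. Hence

$$\sigma_i^2=\mathbb E|B-S_i(\cdot,U)|_\nu^2-|B-y_i|_\nu^2\le C_i|B-y_{i+1}|_\nu^2-|B-y_i|_\nu^2.$$

Multiplying by $w_i$ and summing gives $\sum_iw_i\sigma_i^2\le w_NB^2$. Now use (3.3) and $w_i\le e^\Lambda$. ∎

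**Theorem 3.2.**

*(i) Fix $M$. Consider all $N$ and all problems in case (a) with $L_i=C_i=1$ and $T_i=0$. For the untruncated scheme, the supremum of $\mathcal E_0/\sum_i\sigma_i^2$ equals $1/(M-1)$ if $M\ge2$, and is infinite if $M=1$.*

*(ii) Given numbers $L_i,\sigma_i\ge0$, there is a family of problems in case (a) with these constants, $C_i=1$ and $T_i=0$, differing only in the law of $U$, on which every estimator of $y_0$ has worst-case mean quadratic error at least $\frac1M\sum_iw_i\sigma_i^2$.*

*(iii) If non-local $g_i$ are allowed in (ii), still under Assumption 2.2, the lower bound becomes $\frac1M\big(\sum_i\sqrt{w_i}\,\sigma_i\big)^2$.*

In case (b) we have $1/(n-1)\le3N/M$. By (iii), the statistical term of (3.3) is then minimax up to a factor 3 when the $w_i\sigma_i^2$ are equal.

### 3.3. Proof of Theorem 3.1

Fix $i$. Put $V=U_i$ in case (a) and $V=U$ in case (b). In both cases $S_i$ and $\hat S_i$ depend on the source only through $V$.

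The pairs $(V^m,\mathcal A_i^m)_{m\in J_i}$ are i.i.d. and independent of $\hat y_{i+1}$. Indeed, $\hat y_{i+1}$ uses only later innovations in case (a), and only other root paths in case (b). We condition on $\hat y_{i+1}$ until the last step.

Let $\|\cdot\|$ be the norm of $L^2(\nu\otimes\operatorname{law}V)$. This space contains $\mathcal L$ as a space of functions of $x$ alone. Define

$$\Delta=\hat S_i-S_i,\qquad b=S_i-\Pi y_i,\qquad\mu=\Pi\,\mathbb E\Delta(\cdot,V).$$

Then $\mu$ is the orthogonal projection of $\Delta$ onto $\mathcal L$. Also, $S_i-y_i$ is orthogonal to every function of $x$. Therefore

$$\|\Delta\|^2=|\mu|_\nu^2+\|\Delta-\mu\|^2,\qquad\|b\|^2=\sigma_i^2+T_i.\tag{3.4}$$

The functions $F^m=\mathcal A_i^m[\hat S_i(\cdot,V^m)]$ are i.i.d., and by (2.3) their mean is $\Pi y_i+\mu$. This mean lies in $\mathcal L$, so $\mathcal A_i^m$ reproduces it, and

$$F^m-\mathbb EF^m=\mathcal A_i^m\big[(\Delta-\mu+b)(\cdot,V^m)\big].$$

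The last property in (2.3) and Young's inequality give

$$\frac1n\operatorname{Var}F^m\le\frac1n\|\Delta-\mu+b\|^2\le\|\Delta-\mu\|^2+\frac{\|b\|^2}{n-1}.\tag{3.5}$$

Since $\psi_i\in\mathcal L$, Pythagoras' theorem and the bias–variance decomposition give

$$\mathbb E|\psi_i-y_i|_\nu^2=T_i+|\mu|_\nu^2+\frac1n\operatorname{Var}F^m.$$

By (3.4), the term $\|\Delta-\mu\|^2$ in (3.5) is exactly what the projection removed from $\|\Delta\|^2$. Hence

$$\mathbb E|\psi_i-y_i|_\nu^2\le\|\Delta\|^2+T_i+\frac{\sigma_i^2+T_i}{n-1}.$$

Assumption 3.1 gives $\|\Delta\|^2\le L_i^2C_i|\hat y_{i+1}-y_{i+1}|_\nu^2$. Truncation can only decrease the distance to $y_i$. Averaging over $\hat y_{i+1}$ proves (3.2), and (3.3) follows from $\mathcal E_N=0$. ∎

### 3.4. Proof of Theorem 3.2

**(i)** The upper bound is (3.3). For the lower bound let $X_{i+1}=U_i$, with the $U_i$ independent and uniform on $[0,1]$. Let $\nu$ be uniform, let $\mathcal L$ be the constants, and let $y_N=0$.

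If $M=1$, take $g_i=(|y|+1)\operatorname{sign}(u_i-\frac12)$. Then $y_i=0$, $\sigma_i=1$ and $|\hat y_0|=N$, so the ratio equals $N$.

Now let $M\ge2$ and $p\in(0,1)$. Put $a_t=(1+2(M-1)p)^t$ and $\beta_t=2(M-1)a_t$, so that $a_{t+1}=a_t+\beta_tp$. At date $i=N-1-t$ take

$$g_i=|y|\,(1-2\cdot1_{u_i<p})-\beta_t(1_{u_i<p}-p).$$

This function is 1-Lipschitz in $y$, and $y_i=0$ for all $i$. Moreover

$$\sum_i\sigma_i^2\le\sum_{t<N}\beta_t^2p=2(M-1)\sum_{t<N}a_t(a_{t+1}-a_t)\le(M-1)a_N^2.$$

The numbers $e_t=\hat y_{N-t}$ satisfy $e_0=0$ and $e_{t+1}=\Phi_t(|e_t|)$, where

$$\Phi_t(a)=a(1-2Z_t/M)-\beta_t(Z_t/M-p),\qquad Z_t\sim\operatorname{Bin}(M,p).$$

The map $\Phi_t$ is 1-Lipschitz and $\Phi_t(a_t)=a_{t+1}-2a_tZ_t$. The quantity $\big||\Phi_t(a_t)|-a_{t+1}\big|$ vanishes if $Z_t=0$, is at most $2\beta_tp$ if $Z_t=1$, and is always at most $2Ma_t$. Its mean is thus at most

$$Mp\cdot2\beta_tp+\tfrac12M^2p^2\cdot2Ma_t\le2M^3p^2a_t.$$

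The triangle inequality gives $\mathbb E\big||e_{t+1}|-a_{t+1}\big|\le\mathbb E\big||e_t|-a_t\big|+2M^3p^2a_t$. Since $\sum_{t<N}pa_t\le a_N/2$, we get $\mathbb E\big||e_N|-a_N\big|\le1+M^3pa_N$. By Jensen's inequality,

$$\frac{\mathcal E_0}{\sum_i\sigma_i^2}\ge\frac{(1-1/a_N-M^3p)_+^2}{M-1}.$$

Let $N\to\infty$ and then $p\to0$.

**(ii)** Take a one-point state space, $y_N=0$, and independent $U_i\sim\mathcal N(\eta_i,1)$ with $\eta\in\mathbb R^N$ unknown. For $g_i=L_iy+\sigma_iu_i$ we have $y_0=\sum_i\sqrt{w_i}\,\sigma_i\eta_i$. Under independent $\mathcal N(0,v)$ priors on the $\eta_i$, the posterior variance of $y_0$ is $\sum_iw_i\sigma_i^2/(M+1/v)$. This bounds the worst-case risk of every estimator from below. Let $v\to\infty$.

**(iii)** Take instead $g_i=L_iy+\sigma_iu_{N-1}$. Then $y_0=\eta_{N-1}\sum_i\sqrt{w_i}\,\sigma_i$, and the same argument applies. ∎

## 4. Convergence analysis for multi-step equations and BSDEs

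In this section Assumption 2.2 holds and all $M$ paths are used at every date.

### 4.1. Standing assumptions

We consider two problems. The first is the general equation (2.1).

**Assumption 4.1.** *We have $y_N\in L^2(\nu)$, $\mathbb E|g_i(0,\cdot,U)|_\nu^2<\infty$ and*

$$|g_i(y,x,u)-g_i(y',x,u)|\le\sum_{j>i}L_{ij}|y_j-y'_j|.$$

*Whenever $L_{ij}>0$, inequality (3.1) holds for $X_j^{i,x}$ with a constant $C_{ij}$.*

The second is a discrete reflected BSDE. Let $h=1/N$, and let $H_i$ be a known $\mathbb R^q$-valued function of $U_i$. Define

$$\begin{gathered}c_i(x)=\mathbb E\,y_{i+1}(X_{i+1}^{i,x}),\qquad z_i(x)=h^{-1/2}\operatorname{Cov}\big(y_{i+1}(X_{i+1}^{i,x}),H_i\big),\\ y_i=\max\{\ell_i,\;c_i+hf_i(\cdot,c_i,z_i)\}.\end{gathered}\tag{4.1}$$

If $H_i$ is the normalized Brownian increment, this is the usual explicit scheme. The choice $H_i=U_i/\sqrt h$ requires no knowledge of drift or volatility. Taking $\ell_i=-\infty$ removes the reflection.

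**Assumption 4.2.** *For some $\Lambda\ge1$, inequality (3.1) holds with $C_i\le1+\Lambda h$, and*

$$|f_i(x,c,z)-f_i(x,c',z')|\le\Lambda(|c-c'|+|z-z'|),$$

$$|f_i(\cdot,0,0)|_\nu\le\Lambda,\qquad|y_N|_\nu\le\Lambda,\qquad-\infty\le\ell_i\le\Lambda,\qquad\mathbb E|H_i|^2\le\Lambda.$$

To solve (4.1), fix $R>0$ and put $G_i=H_i1_{|H_i|\le R}$. Let $G_i^m$ be its value on the $m$-th root path.

**Algorithm 2.** Set $\hat y_N=y_N$. For $i=N-1,\dots,0$, compute $F^m=\mathcal A_i^m[\hat y_{i+1}(\theta_{i,i+1}(\cdot,U^m))]$ and

$$\hat c_i=\frac1M\sum_mF^m,\qquad\hat z_i=\frac{h^{-1/2}}{M-1}\sum_m(F^m-\hat c_i)G_i^m,\qquad\hat y_i=\max\{\ell_i,\;\hat c_i+hf_i(\cdot,\hat c_i,\hat z_i)\}.$$

### 4.2. Main results: error estimates

**Theorem 4.1.** *Under Assumptions 2.2 and 4.1, Algorithm 1 satisfies, for every $M\ge1$,*

$$\mathcal E_i\le T_i+\Big(\sqrt{\frac{\sigma_i^2+T_i}M}+\sum_{j>i}L_{ij}\sqrt{C_{ij}\mathcal E_j}\Big)^2.\tag{4.2}$$

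*If $L_{ij}\le L_f/N$ and $C_{ij}\le\underline C$, then, with $\delta_i=T_i+2(\sigma_i^2+T_i)/M$,*

$$\mathcal E_i\le\delta_i+2\underline CL_f^2\,e^{2\underline CL_f^2}\,\frac1N\sum_{i<j<N}\delta_j.\tag{4.3}$$

Estimate (4.3) has the form of [6, Theorem 4.1], with 2 in place of 8, and $\delta_i$ contains neither $\dim\mathcal L_k$ nor $\log M$.

For path-dependent one-step equations, (4.2) gives

$$\mathcal E_i\le4L_i^2C_i\mathcal E_{i+1}+T_i+\frac{4(\sigma_i^2+T_i)}{3M}.$$

For $M\ge2$ this improves each term of [6, Theorem 3.4]. If all $T_i$ vanish, (4.2) also gives $\mathcal E_0\le\frac1M(\sum_i\sqrt{w_i}\,\sigma_i)^2$, which equals the lower bound of Theorem 3.2(iii).

For (4.1), let $\xi_i(x)=y_{i+1}(X_{i+1}^{i,x})-c_i(x)$, and set

$$s_i=\mathbb E\big[|\xi_i|_\nu^2|G_i|^2\big],\qquad s=\sum_{i<N}s_i,\qquad\tau=\max_i\mathbb E|H_i-G_i|^2.$$

In the rest of this section, $C$ denotes constants that depend only on $\Lambda$.

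**Theorem 4.2.** *Let Assumptions 2.2 and 4.2 hold, with $M\ge2$ and $R^2\le\Lambda M$. Then $s\le CR^2$, and Algorithm 2 satisfies*

$$\max_i\mathcal E_i+h\sum_{i<N}\mathbb E|\hat z_i-z_i|_\nu^2\le C\sum_{i<N}\big(T(c_i)+hT(z_i)\big)+C\Big(\frac{1+s}M+\tau\Big).\tag{4.4}$$

**Corollary 4.1.** *Uniformly in $N$, the strata and the bases, the last term of (4.4) is at most:*

1. *$C/M$, if $|H_i|^2\le\Lambda$ and $R^2=\Lambda$;*
2. *$C\log M/M$, if $\mathbb Ee^{|H_i|^2/\Lambda}\le\Lambda$ and $R^2=2\Lambda\log M$;*
3. *$C/M$, if $X_{i+1}^{i,x}=\Theta_ix+\sqrt hH_i$, $\mathbb E|H_i|^4\le\Lambda$, the $y_i$ are $\Lambda$-Lipschitz, and $R^2=M$.*

*Proof.* In each case $R^2\le\Lambda M$. In the first, $s\le C$ and $\tau=0$. In the second, $s\le C\log M$, and the inequality $t1_{t>R^2}\le2\Lambda e^{t/\Lambda}e^{-R^2/(2\Lambda)}$ gives $\tau\le2\Lambda^2/M$. In the third, $|\xi_i|\le\Lambda\sqrt h(|H_i|+\mathbb E|H_i|)$ gives $s\le C$, and $\tau\le\Lambda/M$. ∎

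Thus the number of root paths need not grow as the time grid is refined. The approximation errors $T(c_i)$ are summed over dates in (4.4), whereas multi-step schemes such as [7] average them. Reducing them requires a richer space $\mathcal L$, but no more data.

### 4.3. Proof of Theorem 4.1

With $b=S_i-\Pi y_i$ and $\Delta=\hat S_i-S_i$,

$$\psi_i-\Pi y_i=\frac1M\sum_m\mathcal A_i^m[b(\cdot,U^m)]+\frac1M\sum_m\mathcal A_i^m[\Delta(\cdot,U^m)].$$

By (2.3), the first average has i.i.d. centered terms and second moment at most $(\sigma_i^2+T_i)/M$.

For the second average, $\mathcal A_i^m$ is independent of $\Delta(\cdot,U^m)$. Also, $\hat y_j$ uses only innovations of index at least $j$, so it is independent of $\theta_{i,j}(\cdot,U^m)$. Hence (2.3), Minkowski's inequality and Assumption 4.1 give

$$\big(\mathbb E|\mathcal A_i^m[\Delta(\cdot,U^m)]|_\nu^2\big)^{1/2}\le\big(\mathbb E|\Delta(\cdot,U^m)|_\nu^2\big)^{1/2}\le\sum_{j>i}L_{ij}\sqrt{C_{ij}\mathcal E_j}.$$

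Since $\mathcal E_i\le T_i+\mathbb E|\psi_i-\Pi y_i|_\nu^2$, Minkowski's inequality yields (4.2).

For (4.3), put $a=2\underline CL_f^2$ and $\Sigma_i=\sum_{j\ge i}\mathcal E_j$. By Cauchy–Schwarz, (4.2) gives $\mathcal E_i\le\delta_i+\frac aN\Sigma_{i+1}$. Thus $\Sigma_i\le\delta_i+(1+\frac aN)\Sigma_{i+1}$, so $\Sigma_{i+1}\le e^a\sum_{i<j<N}\delta_j$. This proves (4.3). ∎

### 4.4. Proof of Theorem 4.2

Write $\sigma_i^2=\mathbb E|\xi_i|_\nu^2$. We use the discrete Gronwall lemma in the following form. If nonnegative numbers satisfy $a_i+b_i\le(1+Ch)a_{i+1}+r_i$, then

$$\max_ia_i+\sum_ib_i\le2e^C\Big(a_N+\sum_ir_i\Big).\tag{4.5}$$

**Step 1: the variances are summable.** Put $u_i=y_i-\Lambda$. Since $\ell_i-\Lambda\le0$, we have $|u_i|\le|c_i-\Lambda+hf_i(\cdot,c_i,z_i)|$. Cauchy–Schwarz gives $h|z_i|_\nu^2\le\Lambda\sigma_i^2$. Therefore

$$|u_i|_\nu\le(1+\Lambda h)|c_i-\Lambda|_\nu+\Lambda^{3/2}\sqrt h\,\sigma_i+2\Lambda^2h.$$

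By Cauchy–Schwarz again, $|u_i|_\nu^2\le(1+Ch)\big(|c_i-\Lambda|_\nu^2+\frac12\sigma_i^2+h\big)$. On the other hand, (3.1) gives $|c_i-\Lambda|_\nu^2+\sigma_i^2\le(1+\Lambda h)|u_{i+1}|_\nu^2$. Hence

$$|u_i|_\nu^2+\tfrac12\sigma_i^2\le(1+Ch)|u_{i+1}|_\nu^2+Ch.$$

By (4.5), $\sum_i\sigma_i^2\le C$. In particular $s\le CR^2$.

**Step 2: the error on $c_i$.** In Steps 2 and 3 we condition on $\hat y_{i+1}$, which is independent of $(U_i^m,\mathcal A_i^m)_m$. Split $F^m=P^m+Q^m$, where

$$P^m=\mathcal A_i^m[(\hat y_{i+1}-y_{i+1})(\theta_{i,i+1}(\cdot,U^m))],\qquad Q^m=\mathcal A_i^m[y_{i+1}(\theta_{i,i+1}(\cdot,U^m))].$$

The triples $(P^m,Q^m,U_i^m)$ are i.i.d., and we drop the index $m$ for a generic one. By (2.3) and (3.1),

$$|\mathbb EP|_\nu^2+\operatorname{Var}P\le(1+\Lambda h)|\hat y_{i+1}-y_{i+1}|_\nu^2.\tag{4.6}$$

Also by (2.3), $\mathbb EQ=\Pi c_i$, $\operatorname{Cov}(Q,H_i)=\sqrt h\,\Pi z_i$, and

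$$\mathbb E\big[|Q-\mathbb EQ|_\nu^2\mid U_i\big]\le|\xi_i+c_i-\Pi c_i|_\nu^2\le2|\xi_i|_\nu^2+2T(c_i).\tag{4.7}$$

Set $\rho_i=T(c_i)+hT(z_i)+(\sigma_i^2+s_i)/M+\tau\sigma_i^2$. Since $\operatorname{Var}(P+Q)\le\frac32\operatorname{Var}P+3\operatorname{Var}Q$ and $M\ge2$,

$$\mathbb E|\hat c_i-c_i|_\nu^2=T(c_i)+|\mathbb EP|_\nu^2+\frac{\operatorname{Var}(P+Q)}M\le|\mathbb EP|_\nu^2+\tfrac34\operatorname{Var}P+C\rho_i.\tag{4.8}$$

**Step 3: the error on $z_i$.** For $W\in\{P,Q\}$, let $\Gamma[W]$ be the unbiased sample covariance of $(W^m,G_i^m)_m$. Then $\sqrt h\,\hat z_i=\Gamma[P]+\Gamma[Q]$.

The statistic $\Gamma[W]$ is the U-statistic with kernel $\frac12(W^1-W^2)(G_i^1-G_i^2)$, and its mean is $\operatorname{Cov}(W,G_i)$. The variance of a U-statistic of order two is at most $2/M$ times the variance of its kernel [9]. Applying this at each $x$ and to each coordinate, and integrating, gives

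$$\operatorname{Var}\Gamma[W]\le\frac1{2M}\mathbb E\big[|W^1-W^2|_\nu^2|G_i^1-G_i^2|^2\big]\le\frac4M\,\mathbb E\big[|W-\mathbb EW|_\nu^2(|G_i|^2+\Lambda)\big].\tag{4.9}$$

We have $|\operatorname{Cov}(P,G_i)|_\nu^2\le\Lambda\operatorname{Var}P$ and $|G_i|^2\le\Lambda M$. So (4.9) yields $\mathbb E|\Gamma[P]|_\nu^2\le7\Lambda\operatorname{Var}P$.

Next, $|\operatorname{Cov}(Q,H_i-G_i)|_\nu^2\le\tau\operatorname{Var}Q$ and $\tau\le\Lambda$. With (4.7) and (4.9), this gives

$$\mathbb E|\Gamma[Q]-\sqrt h\,\Pi z_i|_\nu^2\le\operatorname{Var}\Gamma[Q]+\tau\operatorname{Var}Q\le C\rho_i.$$

The components of $\hat z_i$ lie in $\mathcal L$, so $|\hat z_i-z_i|_\nu^2=T(z_i)+|\hat z_i-\Pi z_i|_\nu^2$. Therefore

$$h\,\mathbb E|\hat z_i-z_i|_\nu^2\le14\Lambda\operatorname{Var}P+C\rho_i.\tag{4.10}$$

**Step 4: propagation.** Let $\lambda=1/(56\Lambda)$, and add $\lambda$ times (4.10) to (4.8). The coefficient of $\operatorname{Var}P$ becomes one. Using (4.6) and removing the conditioning, we obtain

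$$\mathbb E|\hat c_i-c_i|_\nu^2+\lambda h\,\mathbb E|\hat z_i-z_i|_\nu^2\le(1+\Lambda h)\mathcal E_{i+1}+C\rho_i.$$

Pointwise, $|\hat y_i-y_i|\le(1+\Lambda h)|\hat c_i-c_i|+\Lambda h|\hat z_i-z_i|$. By Cauchy–Schwarz,

$$|\hat y_i-y_i|^2\le\Big((1+\Lambda h)^2+\frac{2\Lambda^2h}\lambda\Big)\Big(|\hat c_i-c_i|^2+\frac{\lambda h}2|\hat z_i-z_i|^2\Big).$$

The last two displays give

$$\mathcal E_i+\frac{\lambda h}2\,\mathbb E|\hat z_i-z_i|_\nu^2\le(1+Ch)\mathcal E_{i+1}+C\rho_i.$$

Now (4.5) and Step 1 prove (4.4). ∎

## 5. Two counterexamples

### 5.1. Reusing the root sample requires a condition on the flow

We show that the one-step inequality of [6, Theorem 3.4] does not follow from its stated hypotheses alone.

Take $N=2$ and $\nu$ uniform on $[0,1)$. Use piecewise constants on $K=M^2$ equal intervals, the two extreme ones being extended to cover $\mathbb R$. Let $U_0,U_1$ be independent and uniform, and set

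$$\theta_{0,1}(x,U)=U_0,\qquad\theta_{1,2}(x,U)=U_1\,1_{x=U_0}+U_0\,1_{x\ne U_0}.$$

By composition, $\theta_{0,2}(x,U)=U_1$. From any fixed date and point, the future values of the chain are independent and uniform. So the chain is Markov, $C_i=1$, and $U$ can be read from a root path.

Take $y_2=0$, $g_0=y$ and

$$g_1=2M\big(1_{\{X_1,X_2\text{ lie in the same stratum}\}}-1/K\big)-1.$$

Then $y_1=y_0=-1$ and $T_i=0$. The algorithm of [6] truncates at level 1.

Let $n_k$ be the number of points $U_0^m$ in $\mathcal H_k$. Almost surely, $\psi_1=2n_k-2/M-1$ on $\mathcal H_k$. Hence $\hat y_1=-1$ where $n_k=0$, and $1-2/M\le\hat y_1\le1$ on the other strata, of which there are at most $M$. At date 0 the algorithm evaluates $\hat y_1$ exactly at the points $U_0^m$. It follows that

$$\mathcal E_1\le4/M,\qquad\mathcal E_0\ge(2-2/M)^2.$$

With $i=0$ and $\varepsilon=1$, [6, Theorem 3.4] would give $\mathcal E_0=O(\log M/M)$, which is false for large $M$.

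The failing step is [6, (3.7)]. It applies the covering number of one stratum to a function defined on all strata. Under Assumption 2.2 that inequality holds by independence, so the four model classes of [6] are unaffected by this example.

### 5.2. Ordinary least squares accumulates a bias

Let $\nu=\mathcal N(0,1)$ and $X_{i+1}=U_i$, with independent $U_i\sim\nu$. Use one stratum and affine functions, with $y_N=0$ and $g_i=y+x^2-1$. Then $y_i=x^2-1$ for $i<N$. Also $L_i=C_i=1$, $T_i=2$ and $\sigma_i^2\le2$. For $M\ge3$, Theorem 3.1 gives $\mathcal E_0\le4N$.

Now fit $\alpha_i+\beta_ix$ by untruncated least squares, with independent starting points $x_m\sim\nu$ drawn afresh at each date. The responses are $\alpha_{i+1}+\beta_{i+1}U_i^m+x_m^2-1$.

Let $\bar x$ be the sample mean and $r_m=x_m-\bar x$. Then $\bar x$ is independent of $(r_m)$, and $(\sum r_m^2)^{-1/2}$ is integrable for $M\ge3$. All the coefficients are thus integrable, by induction.

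The term $\beta_{i+1}U_i^m$ contributes zero to the mean intercept. The term $x_m^2-1$ contributes

$$\mathbb E\Big[\frac1M\sum_m(x_m^2-1)-\bar x\Big(2\bar x+\frac{\sum r_m^3}{\sum r_m^2}\Big)\Big]=-\frac2M.$$

Hence $\mathbb E\alpha_0=-2N/M$, and the mean quadratic error is at least $4N^2/M^2$. Untruncated least squares therefore does not satisfy (3.3), even up to a factor depending on $M$.

## Appendix A

### A.1. Proof of Proposition 2.1

The first property is clear. For the others, fix a stratum and write $D=D_k$. Expanding both determinants gives Andréief's identity: for $u_a,v_a\in L^2(\nu_k)$,

$$\frac1{D!}\int\det[u_a(x_b)]\det[v_a(x_b)]\,d\nu_k^{\otimes D}=\det\big[\langle u_a,v_b\rangle_{\nu_k}\big].$$

In particular, (2.2) is a probability measure.

Let $r=f-\Pi f$ and $\Phi=[\varphi_a(x_b)]$. Let $\Phi_a$ be obtained from $\Phi$ by replacing $\varphi_a$ with $r$. By Cramer's rule, $I_kr=\sum_a\gamma_a\varphi_a$ with $\gamma_a=\det\Phi_a/\det\Phi$. Since $r$ is orthogonal to $\mathcal L_k$, the identity gives

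$$\mathbb E\gamma_a=\frac1{D!}\int\det\Phi_a\det\Phi\,d\nu_k^{\otimes D}=0,\qquad\mathbb E\gamma_a^2=\frac1{D!}\int_{\{\det\Phi\ne0\}}(\det\Phi_a)^2\,d\nu_k^{\otimes D}\le|r|_{\nu_k}^2.$$

So $I_kr$ is centered, with second moment at most $D|r|_{\nu_k}^2$. Averaging $D$ independent copies and summing over the strata gives $\mathbb E\mathcal Ar=0$ and $\mathbb E|\mathcal Ar|_\nu^2\le|r|_\nu^2$. As $\mathcal Af=\Pi f+\mathcal Ar$, the two remaining properties follow. ∎

### A.2. Proof of Proposition 3.1

Let $p$ be the density of $\nu$. Starting from $\nu$, the next state has density $|\det\Theta|^{-1}\,\mathbb E\,p(\Theta^{-1}(x-U_i))$. It suffices to bound this by $(1+ch)p(x)$.

We have $|\det\Theta|\ge(1-\Lambda h)^d$ and $p(\Theta^{-1}w)\le(1+\Lambda h)^{2r}p(w)$. Direct differentiation gives $|\nabla p|+\|\nabla^2p\|\le cp$. For $0\le t\le1$, the inequality $1+|x|^2\le2(1+|x-tu|^2)(1+|u|^2)$ gives $p(x-tu)\le2^r(1+|u|^2)^rp(x)$. Taylor's formula then yields

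$$\mathbb E\,p(x-U_i)\le p(x)\Big(1+c|\mathbb EU_i|+c\,\mathbb E\big[|U_i|^2(1+|U_i|^2)^r\big]\Big)\le(1+c'h)p(x).$$

Multiplying these bounds proves the claim. ∎

## References

[1] S. Alanko and M. Avellaneda, *Reducing variance in the numerical solution of BSDEs*, C. R. Math. Acad. Sci. Paris, 351 (2013), pp. 135–138.

[2] A. Balata and J. Palczewski, *Regress-later Monte Carlo for optimal control of Markov processes*, arXiv:1712.09705.

[3] C. Bayer, M. Redmann, and J. Schoenmakers, *Dynamic programming for optimal stopping via pseudo-regression*, arXiv:1808.04725.

[4] M. Dereziński, M. K. Warmuth, and D. Hsu, *Unbiased estimators for random design regression*, J. Mach. Learn. Res., 23 (2022).

[5] S. M. Ermakov and V. G. Zolotukhin, *Polynomial approximations and the Monte-Carlo method*, Theory Probab. Appl., 5 (1960), pp. 428–431.

[6] E. Gobet, G. Liu, and J. P. Zubelli, *A non-intrusive stratified resampler for regression Monte Carlo: application to solving non-linear equations*, SIAM J. Numer. Anal., 56 (2018), pp. 50–77. Statements and numbering refer to the preprint version.

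[7] E. Gobet, J. G. López-Salas, P. Turkedjiev, and C. Vázquez, *Stratified regression Monte-Carlo scheme for semilinear PDEs and BSDEs with large scale parallelization on GPUs*, SIAM J. Sci. Comput., 38 (2016), pp. C652–C677; arXiv:2407.21085.

[8] E. Gobet and P. Turkedjiev, *Linear regression MDP scheme for discrete backward stochastic differential equations under general conditions*, Math. Comp., 85 (2016), pp. 1359–1391.

[9] W. Hoeffding, *A class of statistics with asymptotically normal distribution*, Ann. Math. Statist., 19 (1948), pp. 293–325.

[10] A. Javeed and J. Milz, *Sampling error in time-discretized stochastic optimal control*, arXiv:2611.31632.

[11] A. Nouy and B. Michel, *Weighted least-squares approximation with determinantal point processes and generalized volume sampling*, arXiv:2312.14057.

[12] T. Rainforth, R. Cornish, H. Yang, A. Warrington, and F. Wood, *On nesting Monte Carlo estimators*, Proc. 35th International Conference on Machine Learning, PMLR 80, 2018.

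[13] J. N. Tsitsiklis and B. Van Roy, *Regression methods for pricing complex American-style options*, IEEE Trans. Neural Networks, 12 (2001), pp. 694–703.
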